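\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ld}{ld}

\begin{document}
\title{Gardner's formula gives the optimal capacity of energy-based familiarity memory for random patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network models of familiarity discrimination recognise a pattern by thresholding its energy. Their capacity has been calculated for particular learning rules. We determine the optimum over all real synaptic matrices, for random patterns in which each of $m$ neurons fires independently with probability $k/m$. Let $\epsilon$ be the tolerated probability of accepting a novel pattern. For fixed $\epsilon<1/2$, a vanishing omission rate, and any activity level with $k\to\infty$ and $k\le m/2$, the maximal load is asymptotically $\binom m2/\E(\kappa-Z)_+^2$, where $Z$ is standard normal and $\Pp(Z\ge\kappa)=\epsilon$. This is Gardner's perceptron capacity at margin $\kappa$, and it does not depend on the coding rate. For moderately sparse patterns, $k=m^{p+o(1)}$ with $0<p<1$, the same formula holds with no omissions at all, and for every error level down to $\ln(1/\epsilon)=(1-\delta)k\ln(m/k)$, with $\delta>0$ fixed. In this regime, spurious memories far from all learned patterns become unavoidable at the sharp load $m^2/(4k\ln(m/k))$.
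\end{abstract}

\section{Introduction}
People can recognise thousands of pictures that they have seen only once \citep{Standing1973}. Network models account for this ability by the modest demands of the task. A familiarity judgement is a single bit, so the number of recognisable patterns may grow with the number of synapses rather than with the number of neurons.

In the usual formulation \citep{Bogacz2001,Greve2009}, a network of $m$ neurons learns binary patterns $x^1,\dots,x^M$ by setting a matrix $\mathbf W$. A query is declared familiar when its energy is below a threshold. The capacity is the largest $M$ for which learned patterns are accepted and novel ones rejected, up to a prescribed error level.

\citet{Bogacz2001} obtained a load of order $m^2$ with Hebbian weights. \citet{Greve2009} showed by a signal-to-noise analysis that the covariance rule is the best local linear rule, with $0.057$ bits per synapse. \citet{Sacramento2012} studied the binary rule of \citet{Willshaw1969}, which never omits a learned pattern. With $k$ active neurons per pattern they estimated a load of $2m^2k^{-2}\ln k$. This is efficient per functional synapse, but the capacity per synaptic contact vanishes as $k$ grows. These results compare rules with one another. They leave open how much the discriminator itself can hold, and how that amount depends on the coding rate and on the error level.

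For a perceptron with a prescribed margin, the corresponding question was answered by \citet{Gardner1988}, and rigorously by \citet{Shcherbina2003} and \citet{Stojnic2013}. Gaussian calculations of this kind have since been transferred to non-linear features \citep{Montanari2022}, including quadratic ones \citep{Bandeira2025,Wen2025}. The closest methods are those that settled the ellipsoid fitting problem \citep{Misiakiewicz2026,Koehler2026}. From this line of work we borrow the replacement of patterns one at a time, and the idea of setting aside a structured part before treating the rest as Gaussian. Sharp thresholds are also known for linear associative recall \citep{Barnfield2026} and for spurious ground states of the projection rule with dense patterns \citep{Xie2026}.

The familiarity problem raises two further difficulties. First, it prescribes neither a margin nor a norm, only the probability of the accepted set. With sparse patterns and weights of widely different sizes, the energy may be far from Gaussian. Second, at high fidelity one needs the exact exponent of a very small probability, for all matrices at once. A central limit theorem gives no information on that scale.

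In this article we first prove that, at a fixed error level and for $k\to\infty$, the optimal load is given by Gardner's formula, with the margin equal to the normal quantile of the error. For $k=m^{p+o(1)}$ we then extend the formula to vanishing error levels, almost down to the probability of a single pattern, and we attain it without omissions. The main step at high fidelity is to construct a widely spread distribution of novel patterns that has nearly the same pair statistics as the learned ones.

\section{Results}
All bits $x_i^\mu$ are independent and equal to one with probability $f=k/m\le1/2$. This is the binomial activity model of \citet{Sacramento2012}. The discriminator accepts $x$ when
\begin{equation}
H(x)=-\sum_{i=1}^m\sum_{j=1}^m w_{ij}x_ix_j\le\Theta .
\end{equation}
The real numbers $w_{ij}$ and $\Theta$ may depend on the learned patterns in any way. Equivalently, a discriminator is an arbitrary polynomial $G=\Theta-H$ of degree at most two, and it accepts $x$ when $G(x)\ge0$.

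The omission rate $p_{10}$ is the fraction of learned patterns that are rejected. The commission probability is $p_{01}=\Pp(G(y)\ge0)$, where $y$ is a fresh pattern and $G$ is held fixed. The probability that $y$ is itself a learned pattern is $o(\epsilon)$ in both theorems below.

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. For an error level $\epsilon$ put $\kappa=\Phi^{-1}(1-\epsilon)$ and
\begin{equation}\label{eq:Meps}
N=\binom m2,\qquad \psi(\kappa)=\E(\kappa-Z)_+^2=(1+\kappa^2)\Phi(\kappa)+\kappa\varphi(\kappa),\qquad M_\epsilon=\frac N{\psi(\kappa)} .
\end{equation}
We write $h=k\ln(m/k)$, the leading term of the entropy of a sparse pattern. Limits are taken as $m\to\infty$, and `w.h.p.' means with probability tending to one.

\begin{theorem}\label{thm:fixed}
Let $k\to\infty$ with $k\le m/2$. Fix $\epsilon\in(0,1/2)$ and let $M/N\to\alpha\in(0,\infty)$.
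\begin{enumerate}
\item[(a)] If $\alpha\psi(\kappa)<1$, then w.h.p.\ some discriminator has $p_{01}\le\epsilon$ and $p_{10}=o(1)$.
\item[(b)] If $\alpha\psi(\kappa)>1$, there is $c>0$ such that w.h.p.\ every discriminator with $p_{01}\le\epsilon$ has $p_{10}\ge c$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:all}
Let $k=m^{p+o(1)}$ with $0<p<1$, and fix $\delta\in(0,1/2)$. Let $\epsilon=\epsilon(m)$ satisfy $e^{-(1-\delta)h}\le\epsilon\le1/2-\delta$. If $M\le(1-\delta)M_\epsilon$, then w.h.p.\ there is a discriminator with $p_{10}=0$ and $p_{01}\le\epsilon$. If $M\ge(1+\delta)M_\epsilon$, then w.h.p.\ there is none.
\end{theorem}

\begin{corollary}\label{cor:spurious}
Let $k$ and $\delta$ be as in Theorem~\ref{thm:all}, and put $M_0=m^2/(4k\ln(m/k))$. If $M\sim(1-\delta)M_0$, then w.h.p.\ some discriminator accepts all learned patterns, and accepts only patterns within Hamming distance $o(k)$ of them. If $M\sim(1+\delta)M_0$, then w.h.p.\ every discriminator with $p_{10}=0$ accepts a pattern at distance more than $\delta k/2$ from all learned patterns.
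\end{corollary}

Below, $c$ and $C$ denote positive constants that may change from line to line. A quantity is \emph{negligible} if it is smaller than every fixed power of $1/m$.

\subsection{Structure of an arbitrary energy function}
Put $\sigma=\sqrt{f(1-f)}$ and $\xi_i=(x_i-f)/\sigma$. Then $|\xi_i|\le f^{-1/2}$ and $\E|\xi_i|^q\le f^{1-q/2}$ for $q\ge2$. The features $\phi(x)=(\xi_i\xi_j)_{j<i}$ are orthonormal.

A \emph{form} is a polynomial $Q(x)=\sum_{j<i}q_{ij}\xi_i\xi_j=\ip Q{\phi(x)}$. We identify it with its strictly lower triangular matrix, and $\|Q\|$ is the Euclidean norm of its coefficients. Symmetrisation and contraction give, for any $d$-dimensional space $\mathcal V$ of forms,
\begin{equation}\label{eq:rad}
\E\sup_{Q\in\mathcal V,\ \|Q\|\le1}\frac1M\sum_\mu|Q(x^\mu)|\le1+4\sqrt{d/M}.
\end{equation}
The same holds when the $\phi(x^\mu)$ are replaced by standard Gaussian vectors.

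Two notions separate the parts of an energy function. A polynomial is \emph{$b$-local} if all but at most $b/f^2$ of its monomials $x_ix_j$ meet a set $\mathcal B$ of at most $b/f$ neurons. Its affine part and the sizes of its coefficients are unrestricted. A form is flat if the following norm is small:
\[
\|Q\|_\flat=\max\Big\{\|Q\|_\op,\ f^{-1/2}\max_i\|Q_{i\cdot}\|,\ f^{-1/2}\max_j\|Q_{\cdot j}\|,\ f^{-1}\max_{i,j}|q_{ij}|\Big\}.
\]
We denote the dual norm by $\|\cdot\|_\sharp$.

The next three lemmas need only $k\to\infty$ and $f\le1/2$. They are derived in appendix~\ref{apx:structure}. The first selects the scale at which a discriminator should be examined.

\begin{lemma}\label{lem:scale}
For every $\delta>0$ there is $b$ with the following property. After multiplication by a positive number, every discriminator can be written as $G=L+Q$, where $L$ is $b$-local, $Q$ is a form with $\|Q\|\le b$, and either $Q=0$ or $\Pp(|G(y)|\le1)\le\delta$.
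\end{lemma}

The second says that structured polynomials cannot memorise.

\begin{lemma}\label{lem:vc}
Fix $b$ and suppose $N/M\le k^{o(1)}$. Let $\mathcal F$ consist of all $F=L+Q_0$ with $L$ $b$-local and $\|Q_0\|_\sharp\le k^{1/4}$. Every subset of $\mathcal F$ contains an $o(1)$-net of size $e^{o(N)}$ for the distance $\E|\arctan F-\arctan F'|$. Moreover, w.h.p.\ and uniformly on $\mathcal F$:
\begin{enumerate}
\item[(a)] this distance differs by $o(1)$ from its average over the learned patterns;
\item[(b)] the fraction of learned patterns with $F\ge0$ is at most $\Pp(F\ge-o(1))+o(1)$, and it equals $\Pp(F\ge0)+o(1)$ if $Q_0=0$.
\end{enumerate}
\end{lemma}

The third shifts the energy of a novel pattern at a known cost in probability.

\begin{lemma}\label{lem:tilt}
Fix $b$. Let $A$ be a form with $\|A\|_\flat=O(k^{-1/10})$ and $\|A\|\le k^{o(1)}$. A fresh pattern $y$ can be coupled with a pattern $y'$, of density $\rho$ with respect to $\Pp$, so that
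\begin{equation}\label{eq:lan}
\ln\rho(y)=A(y)-\tfrac12\|A\|^2+o_\Pp(1),\qquad \ln\rho(y')=A(y)+\tfrac12\|A\|^2+o_\Pp(1).
\end{equation}
Furthermore, for $G=L+Q$ with $L$ $b$-local and $\|Q\|\le b$,
\begin{equation}\label{eq:shift}
\arctan G(y')-\arctan\big(G(y)+\ip QA\big)=o_\Pp(1),
\end{equation}
at a rate that does not depend on $G$.
\end{lemma}

It follows that flat forms are Gaussian and independent of the structured part.

\begin{lemma}\label{lem:indep}
Let $F=L+Q_0$ with $L$ $b$-local and $\|Q_0\|\le b$. Let $R_1,\dots,R_q$ be forms of bounded norm with $\|R_a\|_\flat\le k^{-1/10}$ and $\ip{Q_0}{R_a}\to0$, where $b$ and $q$ are fixed. Suppose that the $\ip{R_a}{R_{a'}}$ converge. In every limit law of $(\arctan F(y),R_1(y),\dots,R_q(y))$, the last $q$ coordinates are centred Gaussian with these covariances, and independent of the first.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tilt} to $A=\sum_au_aR_a$. Since $\rho(y')$ is tight, $\rho(y)$ is uniformly integrable. For continuous $g$, \eqref{eq:shift} gives $\E[g(\arctan F)\rho]=\E g(\arctan F)+o(1)$. A limit $(X,Y)$ therefore satisfies
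\[
\E[g(X)e^{u\cdot Y}]=e^{\lim\|A\|^2/2}\,\E g(X)\qquad\text{for all }u\in\mathbb R^q.\qedhere
\]
\end{proof}

\subsection{Maximal pattern load at a fixed error level}\label{sec:fixed}
Here $M/N\to\alpha$, and $g^1,\dots,g^M$ are independent standard Gaussian vectors in $\mathbb R^N$. For a polynomial $F$, a set $\mathcal R$ of forms and a loss $\ell$, define
\[
\mathcal E=\inf_{R\in\mathcal R}\frac1M\sum_\mu\ell\big(F(x^\mu)+R(x^\mu)\big),\qquad
\mathcal E'=\inf_{R\in\mathcal R}\frac1M\sum_\mu\ell\big(F(x^\mu)+\ip R{g^\mu}\big).
\]
We use the hinge loss $(-z)_+$ and the ramp loss $\min(1,(-z)_+)$. The next proof adapts the argument of \citet{Montanari2022}.

\begin{lemma}\label{lem:swap}
Let $F$ and the members of $\mathcal R$ satisfy the size, flatness and orthogonality conditions of Lemma~\ref{lem:indep} uniformly. Then $\E\mathcal E-\E\mathcal E'\to0$ for the ramp loss. The same holds for the hinge loss when $F$ is a fixed constant.
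\end{lemma}

\begin{proof}
Replace $\mathcal R$ by a $\tau$-net with at most $(C/\tau)^N$ points. By \eqref{eq:rad} this changes both expectations by $O(\tau)$. Replace the minimum by $-(\beta M)^{-1}\ln\sum_R\exp(-\beta\sum_\mu\ell)$, at a cost $O(\beta^{-1}\ln(C/\tau))$.

Now exchange $\phi(x^\mu)$ for $g^\mu$, one pattern at a time. Each exchange contributes $(\beta M)^{-1}$ times the change in $\E\ln Y$. Here $Y$ is the average of $e^{-\beta\ell}$ at pattern $\mu$, taken under a probability measure on the net that depends only on the other patterns. The $q$-th moment of $Y\in(0,1]$ involves $q$ forms, so by Lemma~\ref{lem:indep} it changes by $o(1)$, uniformly. By Jensen's inequality $\ln Y$ is bounded in $L^2$. Polynomial approximation then shows that $\E\ln Y$ changes by $o(1)$. Let $m\to\infty$, then $\beta\to\infty$, then $\tau\to0$.
\end{proof}

In the Gaussian problem, the structured part gives each pattern its own margin. Unequal margins bring no advantage.

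\begin{lemma}\label{lem:gauss}
If $\alpha\psi(\kappa)>1$, there is $c_0>0$ with the following property. Uniformly over real numbers $\kappa_\mu$ with $M^{-1}\sum_\mu(1-\Phi(\kappa_\mu))\le\epsilon+c_0$, w.h.p.\ every unit vector $u$ violates more than $c_0M$ of the inequalities $\ip u{g^\mu}\ge\kappa_\mu$.
\end{lemma}

\begin{proof}
As a function of $\epsilon$, the quantity $\psi(\kappa)$ has derivative
\[
-\frac{2\E(\kappa-Z)_+}{\varphi(\kappa)}=-2\int_0^\infty ze^{\kappa z-z^2/2}\,dz .
\]
It is therefore decreasing and convex. By Jensen's inequality there is $c_1>0$ such that, for all small $c_0$, every set $T$ of at least $(1-c_0)M$ indices has $\sum_T\psi(\kappa_\mu)\ge(1+c_1)N$.

Apply Gordon's min--max inequality \citep{Gordon1988,Thrampoulidis2015} to $\min_u\max_v\sum_Tv_\mu(\kappa_\mu-\ip u{g^\mu})$, where $\|u\|=1$, $v\ge0$ and $\|v\|\le1$. It bounds the probability that the inequalities in $T$ have a solution by
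\[
2\,\Pp\Big(\big(\textstyle\sum_T(\kappa_\mu-Z_\mu)_+^2\big)^{1/2}\le\|g\|+1\Big),
\]
with independent standard Gaussians $Z_\mu\in\mathbb R$ and $g\in\mathbb R^N$. By Gaussian concentration this is at most $e^{-c_2N}$, where $c_2$ depends only on $c_1$. For small $c_0$ we can sum over all $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Let $p_{01}(G)\le\epsilon$. Write $G=L+Q$ as in Lemma~\ref{lem:scale}, with $\delta=c_0/4$. If $Q=0$, Lemma~\ref{lem:vc}(b) gives $p_{10}\ge1-\epsilon-o(1)$. Otherwise $\Pp(G\ge-1)\le\epsilon+\delta$.

We split $Q$ by the energy increment argument used for regularity lemmas. Put $\eta_j=k^{-1/10}(\ln k)^{-j}$, and let $P_j$ be the Euclidean projection of $Q$ onto the ball $\|\cdot\|_\flat\le\eta_j$. Convexity gives
\[
\|P_j-P_{j+1}\|^2\le\|Q-P_{j+1}\|^2-\|Q-P_j\|^2,\qquad \eta_j\|Q-P_j\|_\sharp=\ip{Q-P_j}{P_j}\le b^2 .
\]
So $\|P_j-P_{j+1}\|=o(1)$ for some $j\le\sqrt{\ln k}$. Up to a form of norm $o(1)$, the polynomial $G$ is then the sum of $L+Q-P_j$ and $R=P_{j+1}$. These belong respectively to
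\begin{align*}
\mathcal F_j&=\{L+Q_0:\ L\text{ is $b$-local},\ \|Q_0\|\le b,\ \|Q_0\|_\sharp\le b^2/\eta_j\}\subset\mathcal F,\\
\mathcal R_j&=\{R:\ \|R\|\le b,\ \|R\|_\flat\le\eta_{j+1}\}.
\end{align*}
Between these two classes, $|\ip{Q_0}R|\le b^2/\ln k\to0$.

Replace $L+Q-P_j$ by the nearest point $F$ of a fixed net of $\mathcal F_j$ from Lemma~\ref{lem:vc}. By part (a) of that lemma and \eqref{eq:rad}, the mean ramp loss of $F+R$ on the learned patterns is at most $p_{10}+o(1)$. By Lemma~\ref{lem:indep},
\begin{equation}\label{eq:adm}
\Pp\big(F(y)+\|R\|Z\ge-\tfrac12\big)\le\epsilon+2\delta .
\end{equation}

Now fix $j$ and $F$, and let $\mathcal R$ be the set of $R\in\mathcal R_j$ that satisfy \eqref{eq:adm}. In the Gaussian problem write $R=\|R\|u$, and round $\|R\|$ up to a positive multiple $r$ of a small constant $\tau$. Then $\Pp(F+rZ\ge-1/4)\le\epsilon+3\delta$, and w.h.p.\ the mean loss changes by $O(\tau)$.

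For each of the boundedly many values of $r$, the law of large numbers lets us apply Lemma~\ref{lem:gauss} with $\kappa_\mu=-(F(x^\mu)+1/4)/r$. More than $c_0M$ patterns then have loss at least $1/4$. For small $\tau$ we get $\mathcal E'\ge c_0/5$ w.h.p., and Lemma~\ref{lem:swap} gives $\E\mathcal E\ge c_0/6$.

One pattern changes $\mathcal E$ by at most $1/M$. The bounded differences inequality gives $\mathcal E\ge c_0/7$ outside probability $e^{-cM}$. There are only $e^{o(N)}$ pairs $(j,F)$, so w.h.p.\ $p_{10}\ge c_0/8$ for all these $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Choose $s>\kappa$ with $\alpha\psi(s)<1$. By Gardner's theorem for positive margins \citep{Shcherbina2003,Stojnic2013}, w.h.p.\ some unit vector has $\ip u{g^\mu}\ge s$ for all $\mu$. By rotation invariance we may take $u=g/\|g\|$ with $g$ standard Gaussian.

Clip the entries of $g$ at $\pm\sqrt k$. This moves $u$ by $o(1)$. The resulting form has operator norm $O(m^{-1/2})$ and entries $O(\sqrt k/m)$, so its $\flat$-norm is $O(k^{-1/2})$.

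Take the hinge loss, $F=-s$ and $\mathcal R=\{R:\|R\|\le1,\ \|R\|_\flat\le k^{-1/10}\}$. We have $\mathcal E'\to0$ in probability and $\mathcal E'\le s$, so $\E\mathcal E\to0$ by Lemma~\ref{lem:swap}. Let $R$ be a minimiser. For $\kappa<s'<s$, the discriminator $R-s'$ has $p_{10}=o(1)$. By Lemma~\ref{lem:indep} it has $p_{01}\le1-\Phi(s')+o(1)<\epsilon$.
\end{proof}

Later we shall need a stronger bound on the deficits $d_\mu=(s-R(x^\mu))_+$. Let $R^{(\mu)}$ minimise the total loss without pattern $\mu$. Comparing the two minimisers gives $d_\mu\le(s-R^{(\mu)}(x^\mu))_+$. For $q\ge2$ and a fixed form, Rosenthal's inequality for $U$-statistics \citep{Gine2000} gives
\[
\E|R(y)|^q\le C_q\Big(\|R\|^q+f^{1-q/2}\sum_i\big(\|R_{i\cdot}\|^q+\|R_{\cdot i}\|^q\big)+f^{2-q}\sum_{i,j}|r_{ij}|^q\Big),
\]
which is bounded on $\mathcal R$. Thus every moment of $d_\mu$ is bounded. Since the average deficit tends to zero, w.h.p.
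\begin{equation}\label{eq:deficits}
\sum_\mu d_\mu^2=o(N),\qquad \max_\mu d_\mu\le m^{o(1)} .
\end{equation}

\subsection{Network capacity}
With equiprobable classes and vanishing omissions, the network capacity of \citet{Sacramento2012} at load $M_\epsilon$ tends to
\begin{equation}
C_\epsilon=\frac1{\psi(\kappa)}\Big[1-\tfrac12\big((1+\epsilon)\ld(1+\epsilon)-\epsilon\ld\epsilon\big)\Big]
\end{equation}
bits per synaptic contact, where $\ld$ is the binary logarithm. For $\epsilon=0.01$ we get $M_\epsilon\approx0.078\,m^2$ and $C_\epsilon\approx0.15$, for any activity level covered by Theorem~\ref{thm:fixed}. Their estimates for Willshaw learning are $0.11$ bits at $k=4$ and $2.4\times10^{-5}$ bits at $k=1000$. As $\epsilon$ approaches $1/2$, $C_\epsilon$ approaches $0.62$ bits.

\subsection{Unavoidable commission errors at high fidelity}
From now on $k=m^{p+o(1)}$. Put
\[
t=\frac N{2M},\qquad n=Mf^2,\qquad \lambda=kf,\qquad B=(m+f^{-2})\ln^{10}m,\qquad \gamma=\frac BM .
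\]
We always have $t\le2h$. Hence $k/n=O(\ln m)$ and $\max(1,\lambda)/n\le\gamma\le m^{-c}$. A pattern is \emph{typical} if $\big||x|-k\big|\le\sqrt k\ln^3m$. This fails with negligible probability.

We identify patterns with their sets of active neurons, and use two kernels:
\[
K(x,y)=\ip{\phi(x)}{\phi(y)},\qquad J_I(x)=f^{-2}\sum_{i,j\in I,\ j<i}(x_i-f)(x_j-f).
\]
Both have mean zero in $x$, and
\begin{equation}\label{eq:cov}
\E_xK(x,y)K(x,y')=K(y,y'),\qquad \E_xJ_IJ_{I'}=\binom{|I\cap I'|}2\frac{(1-f)^2}{f^2}.
\end{equation}
Their tails are controlled by the next lemma, derived in appendix~\ref{apx:moments}.

\begin{lemma}\label{lem:overlap}
Let $X=J_I(x)$ with $|I|\le2k$, or let $X=K(x,y)$ with $y$ typical and $x$ conditioned to be typical. Let $uk$ be the overlap of $x$ with $I$ or $y$. Then $X\ge-B$. For $0\le\theta\le2$ with $\theta t\le2h$,
\[
\Pp(|X|>B)+\E\big[e^{\theta X/M};\ |X|>B,\ u\le\tfrac15\big]\le e^{-\ln^4m}.
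\]
An overlap with $u\ge1/5$ has probability at most $e^{-(1-o(1))uh}$, and it gives $X=(1+o(1))u^2N$.
\end{lemma}

\begin{proposition}\label{prop:converse}
Fix $\delta>0$, and let $t\to\infty$ with $t\le(1-\delta)h$. W.h.p.\ every discriminator with $p_{10}=0$ has $p_{01}\ge e^{-(1+\delta)t}$.
\end{proposition}

We may take $\delta$ small, and it is enough to obtain the exponent $(1+O(\delta))t$. We treat two ranges of $t$ by different methods.

\begin{proof}[Proof for $t\le\ln^2m$]
Put $s=\sqrt{2t}$. We first claim that, uniformly over sets $T$ of learned patterns,
\begin{equation}\label{eq:subsets}
\Big\|\frac1M\sum_{\mu\in T}\phi(x^\mu)\Big\|^2=s^2\,\frac{|T|}M+o_\Pp(s^2).
\end{equation}
The diagonal terms give the main term. The off-diagonal sum is four times the average, over all splits of the patterns into two groups, of the sum from the first group to the second. Fix a split and condition on the first group. Its subset sums lie in a space of dimension at most $M$, and by \eqref{eq:rad} their largest norm has expectation $O(sM)$. Apply \eqref{eq:rad} to this space and the second group. The largest off-diagonal sum then has expectation $O(sM^2)$, which proves the claim.

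Write $G=L+Q$ as in Lemma~\ref{lem:scale}, with tolerance $\delta/2$. If $Q=0$, Lemma~\ref{lem:vc}(b) gives $p_{01}=1-o(1)$. Otherwise let $A$ maximise $\ip QA$ subject to $\|A\|\le(1+3\delta)s$ and $\|A\|_\flat\le k^{-1/10}$. By convex duality there is a decomposition $Q=R+Q_0$ with
\[
\ip QA=(1+3\delta)s\|R\|+k^{-1/10}\|Q_0\|_\sharp .
\]
The left side is $O(s)$, so $L+Q_0\in\mathcal F$.

Apply \eqref{eq:subsets} to the patterns with $R(x^\mu)>(1+\delta)s\|R\|$. Their fraction is at most $(1+\delta)^{-2}+o(1)\le1-\delta$. On all other learned patterns, $L+Q_0\ge-(1+\delta)s\|R\|$. Lemma~\ref{lem:vc}(b), and Chebyshev's inequality for $R(y)$, yield
\[
\Pp\big(G(y)\ge-(1+2\delta)s\|R\|-o(1)\big)\ge\delta-o(1).
\]
If $s\|R\|\le1/4$, Lemma~\ref{lem:scale} gives $p_{01}\ge\delta/2-o(1)$. Otherwise $G(y)+\ip QA\ge\delta/5$ with probability at least $\delta-o(1)$. Lemma~\ref{lem:tilt} then gives
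\[
p_{01}\ge\E\big[\rho(y')^{-1};\ G(y')\ge0\big]\ge\exp\big(-(1+3\delta)^2t-o(t)\big).\qedhere
\]
\end{proof}

For larger $t$ we use the fact that the mean of $G$ under any law depends only on first and second moments. We look for a law that imitates the moments of the learned patterns and has density at most about $e^t$.

A bar denotes an average over the learned patterns. A vector $e$ and a symmetric matrix $A$ with zero diagonal are called \emph{small} if, for some fixed $c>0$,
\[
|e_i|\le m^{-c}\sqrt{m/M},\qquad |A_{ij}|\le m^{-c}/\sqrt M,\qquad \|e\|+\|A\|_\op\le m^{-c}.
\]

\begin{lemma}\label{lem:imitate}
Let $\ln^2m\le t\le(1-\delta)h$ and $\beta=1+1/\ln m$. W.h.p.\ there is a law $\nu\le2e^{(1+\delta)t}\Pp$ for which the discrepancies $e_i=\beta\,\overline{\xi_i}-\E_\nu\xi_i$ and $A_{ij}=\beta\,\overline{\xi_i\xi_j}-\E_\nu\xi_i\xi_j$, $i\ne j$, are small.
\end{lemma}

\begin{proof}
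Define the weight
\[
\omega(y)=\prod_{\mu=1}^M\Big(1+\frac\beta MK(x^\mu,y)\Big)=\sum_{d=0}^M\omega_d(y),
\]
where $\omega_d$ collects the products of $d$ kernels. Put $\tau=(1+\delta)t$. Let $\tilde\omega(y)=\omega(y)$ if $y$ is typical and $|\omega(y)|\le e^\tau$, and $\tilde\omega(y)=0$ otherwise. Such a truncation is a standard device in second moment arguments for spin glasses. When all learned patterns are typical, $\tilde\omega\ge0$ by Lemma~\ref{lem:overlap}. We take $\nu$ proportional to $\tilde\omega\Pp$.

We first show that only a bounded number $D$ of terms affect the moments of $\nu$. Write $\omega_{\le D}=\sum_{d\le D}\omega_d$ and $\Delta=\tilde\omega-\omega_{\le D}$. Since $|K|\le m^4$, we have $|\omega_{\le D}|\le m^{5D}$. For a function $g$ with $|g|\le m$,
\begin{equation}\label{eq:second}
\E\big(\E_y\,g\Delta\big)^2\le m^2\,\E_{y,y'}\big|\E\,\Delta(y)\Delta(y')\big|,
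\end{equation}
where $y,y'$ are independent fresh patterns and $\E$ averages over the learned ones.

Let $y,y'$ be typical, and let $a,a'\ge0$ with $a+a'\le3$. Expand $|1+z|^a|1+z'|^{a'}$ to second order. The remainder is $O(|z|^3+|z'|^3)$ for all real $z,z'$. By \eqref{eq:cov}, Lemma~\ref{lem:overlap} and independence over $\mu$,
\begin{equation}\label{eq:powers}
\E|\omega(y)|^a|\omega(y')|^{a'}\le\exp\Big(t\big[a(a-1)+a'(a'-1)+o(1)\big]+aa'\frac{K(y,y')}M\Big).
\end{equation}
A factor of $\omega$ is negative with negligible probability. Hence also $\E|\omega(y)|\le2$ and $\E|\omega(y)\omega(y')|\le2e^{\beta^2K(y,y')/M}$.

Consider first the typical pairs with $|K(y,y')|\le B$. By orthogonality,
\[
\E\,(\omega-\omega_{\le D})(y)\,(\omega-\omega_{\le D})(y')=\sum_{d>D}\binom Md\Big(\frac{\beta^2K(y,y')}{M^2}\Big)^d=O(\gamma^D).
\]
Markov's inequality and \eqref{eq:powers}, with $a=1+\delta/2$ and $a'\in\{0,1\}$, show that passing from $\omega$ to $\tilde\omega$ costs at most $m^{O(D)}e^{-\delta^2t/4+o(t)}$. This is negligible because $t\ge\ln^2m$.

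The remaining pairs have negligible probability, so only the term $\E|\tilde\omega(y)\tilde\omega(y')|$ needs attention. Let their overlap be $uk$. The contribution of $u\le1/5$ is negligible by Lemma~\ref{lem:overlap} with $\theta=\beta^2$. For $u>1/5$ choose $a=a'=1/(1+u^2)$. The exponent in \eqref{eq:powers} is then $o(t)$, and so
\[
\E|\tilde\omega(y)\tilde\omega(y')|\le\exp\Big(\frac{2u^2}{1+u^2}\,\tau+o(t)\Big)\le e^{u\tau+o(t)} .
\]
This overlap has probability at most $e^{-(1-o(1))uh}$, and $\tau\le(1-\delta^2)h$. Its contribution is again negligible.

For a large constant $D$, the right side of \eqref{eq:second} is thus at most $m^{-30}$. Put $Z_d[g]=\E_y\,g\omega_d$. W.h.p., for all $g$ among $1$, $\xi_i$ and $\xi_i\xi_j$,
\[
\E_y\,g\tilde\omega=\sum_{d\le D}Z_d[g]+O(m^{-10}).
\]
The only non-zero terms with $d\le1$ are $Z_0[1]=1$ and $Z_1[\xi_i\xi_j]=\beta\,\overline{\xi_i\xi_j}$. In appendix~\ref{apx:moments} we show that w.h.p., for $1\le d\le D$ and all $i\ne j$,
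\begin{gather}
|Z_d[1]|\le m^{o(1)}\gamma^{d/2},\qquad \sqrt f\,|Z_d[\xi_i]|+|Z_d[\xi_i\xi_j]|\le\frac{m^{o(1)}\gamma^{(d-1)/2}}{\sqrt M},\label{eq:entries}\\
\big\|(Z_d[\xi_i\xi_j])_{i\ne j}\big\|_\op\le f^{1/7}.\label{eq:opnorm}
\end{gather}
The normalising constant of $\nu$ is therefore $1+O(m^{-c})$. Bernstein's inequality gives $|\overline{\xi_i}|\le\ln m/\sqrt M$. Since $m/(Mf)=k/n=O(\ln m)$, these bounds make $(e,A)$ small.
\end{proof}

The discrepancies cannot be ignored, because $G$ may put very large weights on them. They can be cancelled cheaply, as appendix~\ref{apx:moments} shows.

\begin{lemma}\label{lem:match}
Let $1\le t\le h$ and let $(e,A)$ be small. There is a law $\nu'$ with $\E_{\nu'}\xi_i=e_i$ and $\E_{\nu'}\xi_i\xi_j=A_{ij}$ for $i\neq j$, up to negligible errors, and with $\E(d\nu'/d\Pp)^2\le e^{o(t)}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:converse} for $t\ge\ln^2m$]
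Constant $G$ is trivial, so scale $G$ to have unit variance. Let $\hat G$ be the unit vector of its coefficients on the $\xi_i$ and $\xi_i\xi_j$. Take $\nu,e,A$ from Lemma~\ref{lem:imitate}. Apply Lemma~\ref{lem:match} to the small pair $(e,A)/(\beta-1)+m^{-10}\hat G$.

Under the mixture $(\nu+(\beta-1)\nu')/\beta$, the mean of $G$ exceeds $\overline G$ by $(1-1/\beta)m^{-10}$, up to a negligible error. Also $|G-\overline G|\le2m^2$ everywhere, and $\overline G\ge0$ because $p_{10}=0$. The mixture therefore gives mass at least $m^{-13}$ to $\{G\ge0\}$, and so does one of $\nu$ and $\nu'$.

In the first case $p_{01}\ge m^{-13}e^{-(1+\delta)t}/2$. In the second, the Cauchy--Schwarz inequality gives $p_{01}\ge m^{-26}e^{-o(t)}$. Both suffice, since $\ln m=o(t)$.
\end{proof}

\subsection{Attaining the load without omission errors}
At high fidelity we use the covariance rule, with a penalty on abnormal activity levels:
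\begin{equation}\label{eq:covrule}
S(y)=\frac1M\sum_\mu J_y(x^\mu),\qquad G(y)=S(y)-2(1-\theta)t-\Lambda(|y|-k)^2 .
\end{equation}
Here $\theta>0$ is a small constant. We set $\Lambda=\ln^{-10}m$ if $t\ge k/\ln^3m$, and $\Lambda=0$ otherwise.

\begin{proposition}\label{prop:cov}
Let $t\to\infty$ with $t\le2h$. W.h.p.\ the discriminator \eqref{eq:covrule} has $p_{01}\le\exp(-\min(t,h)+4\theta t)$. If $t\ge\ln^2m$, then w.h.p.\ it also has $p_{10}=0$.
\end{proposition}

\begin{proof}
A typical learned pattern has penalty $o(t)$ and contributes $(2+o(1))t$ to its own score. The crosstalk from the other patterns is a sum of independent centred terms, with total variance $(2+o(1))t$. By Lemma~\ref{lem:overlap} the terms are at most $\gamma$ in size, outside a negligible event. Bernstein's inequality proves the second assertion.

Consider queries with $\big||y|-k\big|\ge k/\ln m$. If $\Lambda=0$, their probability is at most $e^{-t}$. If $\Lambda>0$, they are all rejected w.h.p., because Bernstein's inequality bounds every weight of $S$ by $\ln m/\sqrt n\le m^{-c}$. We may thus assume $|y|\sim k$.

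For $I\subset y$ with $|I|=uk$, a second order expansion, \eqref{eq:cov} and Lemma~\ref{lem:overlap} give
\begin{equation}\label{eq:mgf}
\E_x\big[e^{(J_y-J_I)/M};\ |x\cap y|\le k/5\big]\le\exp\big(t(1-u^2+o(1))/M\big).
\end{equation}
Let $T=\{\mu:|x^\mu\cap y|>k/5\}$. If $t\le h/6$, then $T$ is empty outside probability $e^{-t}$. Chernoff's bound with $I=\emptyset$ then bounds the mean commission probability by $e^{-t+2\theta t+o(t)}$.

Suppose $t>h/6$, so that $k=o(t)$. W.h.p.\ all learned patterns are typical and have pairwise overlaps $o(k)$. Then $|T|\le5$. Let $I=y\cap\bigcup_Tx^\mu$ and $u_\mu=|x^\mu\cap I|/k$, so that $u=|I|/k=\sum_Tu_\mu+o(1)$.

There are only $e^{O(k)}$ possible pairs $(T,I)$. For each of them, Chernoff's bound with a small constant parameter gives $M^{-1}\sum_{\mu\notin T}J_I(x^\mu)\le\theta t$, outside probability $e^{-c\theta^2t}$ on the above event. W.h.p.\ this inequality holds for all pairs. An accepted query must then satisfy
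\[
\frac1M\sum_{\mu\notin T}(J_y-J_I)(x^\mu)\ge2t\Big(1-\sum_Tu_\mu^2\Big)-3\theta t-o(t).
\]
Condition on the patterns in $T$, and use $\Pp(y\supset I)=e^{-uh}$ and \eqref{eq:mgf}. The pair $(T,I)$ contributes at most
\begin{equation}\label{eq:classes}
\exp\Big(-uh-t(1-u^2)-2t\Big(u^2-\sum_Tu_\mu^2\Big)+3\theta t+o(t)\Big)
\end{equation}
to the mean commission probability. By concavity, $uh+t(1-u^2)\ge\min(t,h)$ on $[0,1]$. Sum over $(T,I)$. In both ranges of $t$, Markov's inequality finishes the proof.
\end{proof}

At larger error levels a few omissions remain. We remove them with successive blocks of unused neurons, following the multi-stage idea of \citet{Kim1998}.

\begin{lemma}\label{lem:repair}
Fix $\theta\in(0,1)$ and let $z=z(m)\ge\theta$. Let $M=O(N)$, and let given numbers $d_\mu\ge0$ satisfy \eqref{eq:deficits}. There is $v=o(1)$ such that w.h.p.\ some quadratic polynomial $G_1$, built from the last $\theta m$ neurons only, satisfies
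\[
G_1(x^\mu)\ge d_\mu-\theta\quad\text{for all }\mu,\qquad \Pp(G_1(y)\ge z)\le e^{-z^2/(5v)}+e^{-(\ln^3m)/2}.
\]
\end{lemma}

\begin{proof}
Take disjoint blocks $I_j$ of $\lfloor\theta2^{-j}m\rfloor$ neurons, for $1\le j\le j^*=\lceil2\ld\ln m\rceil$, and put $N_j=\binom{|I_j|}2$. Starting from $d^{(1)}=d$, define
\[
S_j(y)=\frac2{N_j}\sum_\mu d^{(j)}_\mu J_{y\cap I_j}(x^\mu),\qquad d^{(j+1)}_\mu=\big(-Y_\mu^{(j)}-\theta2^{-j}\big)_+ .
\]
Here $Y^{(j)}_\mu$ is $S_j(x^\mu)$ without its $\mu$-th term. Outside a negligible event that term is at least $d_\mu^{(j)}$, so
\begin{equation}\label{eq:telescope}
S_j(x^\mu)\ge d_\mu^{(j)}-d_\mu^{(j+1)}-\theta2^{-j}.
\end{equation}

Let $v\ge1/\ln m$ tend to zero slowly. We show inductively that $5\sum_\mu(d^{(j)}_\mu)^2/N_j\le v_j:=8^{-j}v$ and $\max_\mu d^{(j)}_\mu\le m^{o(1)}$. The deficits $d^{(j)}$ are independent of block $j$. By \eqref{eq:cov}, Lemma~\ref{lem:overlap} and Bernstein's inequality, both $Y=Y^{(j)}_\mu$ and $Y=S_j(y)$ satisfy
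\begin{equation}\label{eq:stage}
\Pp(|Y|\ge w)\le2e^{-w^2/(5v_j)}+e^{-\ln^3m}\qquad\text{for }w\ge\theta2^{-j}.
\end{equation}
Hence $\E(d^{(j+1)}_\mu)^2\le10v_j\exp(-\theta^22^j/(5v))$, up to a negligible term. The induction step fails with probability at most $C4^j\exp(-\theta^22^j/(5v))$, again up to a negligible term. These probabilities sum to $o(1)$.

At $j=j^*$, \eqref{eq:stage} shows that w.h.p.\ all new deficits vanish. Put $G_1=\sum_jS_j$ and sum \eqref{eq:telescope}. The tail bound follows from \eqref{eq:stage} with $w=2^{-j}z$, a sum over $j$, and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The property is monotone in $M$, so take $M\sim(1\pm\delta)M_\epsilon$. Passing to subsequences, we may assume that $\epsilon$ converges and that $t$ stays on one side of $\ln^2m$. If $\epsilon\to0$, then $\psi(\kappa)\sim2\ln(1/\epsilon)$, and so $t\sim\ln(1/\epsilon)/(1\pm\delta)$.

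Non-existence follows from Theorem~\ref{thm:fixed}(b) if $\lim\epsilon>0$, and from Proposition~\ref{prop:converse} if $\epsilon\to0$. Existence for $t\ge\ln^2m$ follows from Proposition~\ref{prop:cov}.

In the remaining cases fix a small $\theta$, and first use only $(1-\theta)m$ neurons.
\begin{itemize}
\item If $\lim\epsilon>0$, take $R$ and $s$ from section~\ref{sec:fixed}.
\item If $\epsilon\to0$, let $t'\sim(1-\theta)^2t$ be the value of $t$ for the smaller network. Take $R=S/\sqrt{2t'}$ and $s=(1-\theta)\sqrt{2t'}$.
\end{itemize}
In the second case each deficit $(s-R(x^\mu))_+$ is at most the size of the normalised crosstalk, which has bounded variance and Bernstein tails. As $M=o(N)$, \eqref{eq:deficits} holds here too.

Condition on these neurons and apply Lemma~\ref{lem:repair} to the others, with $z=\theta\max(1,s)$. The discriminator $R+G_1-s+\theta$ omits nothing, and
\[
p_{01}\le\Pp(R(y)\ge s-2z)+o(\epsilon).
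\]
For small $\theta$ this is below $\epsilon$, by Lemma~\ref{lem:indep} in the first case and by Proposition~\ref{prop:cov} in the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spurious}]
If $M\sim(1-\delta)M_0$, then $t\sim h/(1-\delta)$. Fix $r\in(0,1)$ and consider the terms of \eqref{eq:classes} with $u_*=\max_\mu u_\mu\le1-r$, where $u_*=0$ if $T$ is empty. Their exponent is at most
\[
-h-(t-h)(1-u)-2tu(u-u_*)+3\theta t+o(t).
\]
For small $\theta$ this is below $-(1+c)h$. A single pattern with $|y|\sim k$ has probability $e^{-(1+o(1))h}$, so w.h.p.\ no such query is accepted. Let $r\to0$ slowly.

If $M\sim(1+\delta)M_0$, Proposition~\ref{prop:converse} gives $p_{01}\ge e^{-(1+o(1))h/(1+\delta)}$. The patterns within distance $\delta k/2$ of a learned one have total probability at most $e^{-(1-\delta/2-o(1))h}$, which is smaller.
\end{proof}

\section{Discussion}
For the patterns considered here, the energy discriminator has the capacity of a Gaussian perceptron with one weight per pair of neurons. Hub neurons, a few very strong synapses and low-rank structure can all change the distribution of the energy, but none of them raises the leading order of the load. At a fixed error level they contain too few parameters to memorise. They only make the margins unequal, which is unfavourable by convexity.

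The formula puts the known rules on an absolute scale. At a fixed error level the estimated Willshaw load is below the optimum by a factor of order $k^2/\ln k$. Its collapse with growing activity is therefore due to the rule, and is not forced by the demand that nothing be omitted. For $k=m^{p+o(1)}$ and error levels in the range of Theorem~\ref{thm:all} with $\ln(1/\epsilon)\ge\ln^2m$, the covariance rule with an activity penalty is asymptotically optimal among all rules, local or not. As $\epsilon\to0$, the product $M_\epsilon\ld(1/\epsilon)$ tends to $1/(2\ln2)\approx0.72$ bits per pair of neurons. The load in Corollary~\ref{cor:spurious} is half the value that \citet{Gardner1988} found for sparse patterns that need only be stable.

Several questions remain open. We have used independent bits, and have not treated correlated patterns or patterns with exactly $k$ active neurons. Bounded $k$ is not covered, and we obtain exactly zero omissions only for $k=m^{p+o(1)}$. Corollary~\ref{cor:spurious} tolerates near-copies of learned patterns. Finally, at a fixed error level our weights are real-valued and are found by a non-local optimisation. It would be interesting to know how close a local one-shot rule can come.

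\appendix
\section{Derivation of the structural lemmas}\label{apx:structure}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $g_{ij}$ be the coefficient of $x_ix_j$ in $G$. Let $v(G)$ be the maximum of $f^2\sum_{j<i}u_{ij}$ over symmetric arrays with
\[
0\le u_{ij}\le\min(1,g_{ij}^2),\qquad f\sum_{j\ne i}u_{ij}\le1\quad\text{for all }i.
\]
Suppose $v(G)\le V$, where $V$ is a large constant. Take a maximiser, and let $\mathcal B$ be the set of neurons whose constraint is tight. Then $|\mathcal B|\le2V/f$. By maximality, $u_{ij}=\min(1,g_{ij}^2)$ for pairs outside $\mathcal B$. At most $V/f^2$ of these pairs have $|g_{ij}|\ge1$. The others give an affine function plus a form with $\|Q\|^2\le V$. This is the required decomposition, with $b=2V$.

The map $a\mapsto v(aG)$ is continuous and tends to zero with $a$. If it never reaches $V$, choose $a$ so large that all non-zero coefficients exceed one in size. Then $Q=0$. Otherwise scale $G$ so that $v(G)=V$.

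It remains to bound $\Pp(|G|\le1)$. Put $r=V^{-1/4}$, and let a random set $I$ contain each neuron independently with probability $2rf$. Give $y$ and $y'$ independent fair bits on $I$, and common bits of mean $(f-rf)/(1-2rf)$ elsewhere. Then $y$ is a fresh pattern. In law, $y'$ is obtained from $y$ by resampling each bit with a probability at most $r$.

The sum $U=\sum_{i,j\in I,\,j<i}u_{ij}$ has mean $4\sqrt V$ and variance at most $20\sqrt V$. Given $I$ and the common bits, $\E G^2\ge U/16$. Bonami's inequality $\E G^4\le81(\E G^2)^2$ and the Paley--Zygmund inequality give conditional probability at least $1/324$ to $|G|>1$ when $U\ge32$. Therefore
\[
\Pp(|G(y)|\le1)\le324\,\Pp\big(|G(y)|\le1<|G(y')|\big)+O(V^{-1/2}).
\]
A quadratic threshold function of uniform bits changes its value with probability $O(r^{1/14})$ when each bit is flipped independently with probability $r$ \citep{Diakonikolas2010}. The same bound holds for resampling under any product law: draw two independent copies of each bit, and let a uniform bit choose between them. Applied to the thresholds $\pm1$, it bounds the first term by $O(r^{1/14})$. Take $V$ large.
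\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
The dual of a maximum of norms is the infimal convolution of their duals. Hence $Q_0$ is a sum of four matrices:
\begin{itemize}
\item the triangular part of a matrix of nuclear norm at most $k^{1/4}$;
\item one whose row norms, and one whose column norms, sum to at most $k^{1/4}f^{-1/2}$;
\item one whose absolute entries sum to at most $k^{1/4}/f$.
\end{itemize}
Put $r=k^{2/3}$. Keep the largest $r$ singular values, $r/f$ rows, $r/f$ columns and $r/f^2$ entries, respectively. The remainder has norm $O(k^{-1/12})$. By \eqref{eq:rad} its mean absolute value is uniformly $o(1)$, both under $\Pp$ and w.h.p.\ on the learned patterns.

After removing the remainder, $F$ lies in one of $e^{O(D)}$ families, where $D=Nk^{-1/3}$. In each family $F(x)$ is a polynomial of degree two in $O(D)$ real parameters. The bound of \citet{Warren1968} on sign patterns shows that their union has pseudo-dimension $O(D)$. A bounded class of pseudo-dimension $O(D)$ has $L^1$ packing numbers at most $(C/\tau)^{O(D)}$ at scale $\tau$, under every law, and obeys a uniform law of large numbers when $M/D\to\infty$ \citep{Haussler1992}. Apply this to $\arctan F$, to absolute differences of two such functions, and to the indicators of $\{F\ge0\}$.
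\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Put $\eta=k^{-1/11}$ and $s=\|A\|$. Let $a_i(x)$ be $(A\xi(x))_i$ clipped to $[-\sqrt{\eta f},\sqrt{\eta f}]$. It depends only on $x_1,\dots,x_{i-1}$. With independent uniform variables $U_i$, set
\[
y_i=\mathbf 1_{[U_i\le f]},\qquad y_i'=\mathbf 1_{[U_i\le f+\sigma a_i(y')]}.
\]
Then $y'$ has density $\rho=\prod_i(1+a_i\xi_i)$. The bits differ only if $|U_i-f|\le\sqrt\eta f$. So a monomial of degree $d\le2$ changes with probability $O(\sqrt\eta f^d)$.

Write $\xi=\xi(y)$, $a=a(y')$ and $\xi'=\xi(y')=\xi+a+\zeta$. The $\zeta_i$ are martingale differences with conditional variance at most $2\sqrt\eta$. Below, $\|\cdot\|_2$ is the root mean square of the Euclidean norm.

Flatness gives $\sum_i\E(A\xi)_i^4\le4\eta^2fs^2$. Clipping therefore moves $A\xi$ by at most $2\sqrt\eta s$ in $\|\cdot\|_2$. Clipping is a contraction, so
\[
\|a-A\xi\|_2\le\eta\|a\|_2+\|A\zeta\|_2+2\sqrt\eta s .
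\]
It follows that $\|a-A\xi\|_2\le C\eta^{1/4}s$. For any fixed vector $w$ we obtain
\begin{equation}\label{eq:linear}
\|w\cdot(\xi'-\xi)\|_2\le C\eta^{1/4}(1+s)\|w\| .
\end{equation}

\emph{Forms.} We have $Q(y')-Q(y)=\xi\cdot Q(\xi'-\xi)+\zeta\cdot Q\xi'+a\cdot Q\xi'$. The first two terms are martingale sums. They are $o_\Pp(1)$, by \eqref{eq:linear} applied to the rows of $Q$. The third is $A\xi\cdot Q\xi+o_\Pp(1)$. The variable $A\xi\cdot Q\xi$ has mean $\ip QA$ and variance at most
\[
2\|A^{\mathsf T}Q\|^2+f^{-1}\sum_j(A^{\mathsf T}Q)_{jj}^2\le3\eta^2\|Q\|^2 .
\]
Thus $Q(y')=Q(y)+\ip QA+o_\Pp(1)$.

\emph{The density.} The same variance bound with $Q=A$ gives $\|a\|^2=s^2+o_\Pp(1)$. Hence $a\cdot\xi'=A(y)+s^2+o_\Pp(1)$. The terms $a_i^2\xi_i'^2$ are at most $\eta$ and have conditional means $a_i^2(1+O(\sqrt\eta))$, so their sum is $s^2+o_\Pp(1)$. Expanding the logarithm gives the second half of \eqref{eq:lan}. The first half follows in the same way, using $a(y)\cdot\xi=A(y)+o_\Pp(1)$.

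\emph{The local part.} W.h.p.\ the bits in $\mathcal B$ and the $b/f^2$ exceptional monomials are unchanged. What remains of $L$ is a sum $\sum_{i\notin\mathcal B}c_ix_i$, with coefficients that depend on $y_{\mathcal B}$.

The bound \eqref{eq:linear} still holds for unit vectors $w$ that depend on $y_{\mathcal B}$ and vanish on $\mathcal B$. Indeed, $\|A\xi_{\mathcal B}\|_2\le\sqrt b\,\eta$, and the $\zeta_i$ with $i\notin\mathcal B$ remain martingale differences when $U_{\mathcal B}$ is revealed first.

Let $T\ge1$ be minimal with $f\sum_i\min(1,c_i^2/T^2)\le\ln k$. There are at most $f^{-1}\ln k$ bits with $|c_i|>T$, and w.h.p.\ none changes. By \eqref{eq:linear} the others change the sum by $o_\Pp(T)$. This proves \eqref{eq:shift} when $T=1$.

If $T>1$, the truncated sum equals $\ln k$. Split the neurons outside $\mathcal B$ into $\lfloor\sqrt{\ln k}/2\rfloor$ groups, each carrying at least $\sqrt{\ln k}$ of it. Some group meets only $o(f^{-2})$ exceptional monomials, and w.h.p.\ these all vanish at $y$. The Kolmogorov--Rogozin inequality \citep{Esseen1968} says that a sum $\sum c_iy_i$ falls in a given interval of length $T$ with probability at most $C(f\sum\min(1,c_i^2/T^2))^{-1/2}$. Apply it to this group, given the other bits. We get $|L(y)+\ip QA|/T\to\infty$ in probability. Since $Q(y)=O_\Pp(1)$, both arguments in \eqref{eq:shift} are large and have the same sign.
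\end{proof}

\section{Derivation of the overlap and moment estimates}\label{apx:moments}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
For $J_I$ the overlap is binomial. For $K$, given $|x|$, it is hypergeometric. Its mean is at most $2\lambda$; let $z$ be its absolute deviation from the mean. We have
\[
2f^2J_I=z^2-\sum_{i\in I}(x_i-f)^2,\qquad 2K=\big(\xi(x)\cdot\xi(y)\big)^2-\sum_i\xi_i(x)^2\xi_i(y)^2 .
\]
The quantity $\sigma^2|\xi(x)\cdot\xi(y)|$ differs from $z$ by at most $\big|(|x|-k)(|y|-k)\big|/m\le\sqrt\lambda$. The last sum is at most $(2\lambda+z)\sigma^{-4}+Cm$. In both cases, therefore,
\[
-C(m+f^{-2})\le X\le\frac{(z+\sqrt\lambda)^2}{2\sigma^4},
\]
and $X\sim u^2N$ when $u\ge1/5$.

A deviation of at least $z$ has probability at most $2\exp(-z^2/(4\lambda+z))$. If $|X|>B$, this exponent is at least $c\ln^5m$. For $z\le k/\ln^2m$ we have $\lambda+z=o(n)$, so $\theta X/M$ is a vanishing fraction of the exponent. For larger $z$ the probability is at most $(2e\lambda/z)^z=\exp(-(1-o(1))z\ln(m/k))$. If also $z\le k/5$, then $\theta X/M\le(4/5+o(1))z\ln(m/k)$. Sum over the possible overlaps.
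\end{proof}

\begin{proof}[Proof of \eqref{eq:entries}]
Let $g$ be the product of $\xi_i$ over $a\in\{0,1,2\}$ \emph{marked} neurons, and let $r$ be an even constant. Expand $\E Z_d[g]^r$ using $r$ independent queries. Each query carries its marked neurons and $d$ kernel factors. Each factor chooses a learned pattern and a pair of neurons. The patterns chosen within one query are distinct.

For a given term, let $P$ be the number of distinct learned patterns and $V$ the number of neurons that are summed over. Let $I_x$ and $I_y$ count the distinct neuron--pattern and neuron--query incidences. The term vanishes unless every incidence occurs at least twice. There are boundedly many coincidence types. Using $\E|\xi|^q\le f^{1-q/2}$, each contributes at most a constant times
\begin{equation}\label{eq:type}
M^{P-dr}m^Vf^{I_x+I_y-2dr-ar/2}=n^{P-dr}\,k^V\,f^{(I_x-2P)+I_y-V-ar/2}.
\end{equation}

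Every pattern is used at least twice and meets at least two neurons, so $P\le dr/2$ and $I_x\ge2P$. Every neuron lies in at least two queries, because its incidence with a pattern must be repeated in another query. Each query contains at most $\lfloor d+a/2\rfloor$ neurons. Hence
\[
ar+2V\le I_y\le r\lfloor d+a/2\rfloor .
\]
So \eqref{eq:type} is at most $n^{-dr/2}\lambda^Vf^{ar/2}$, with $V\le r(d-\lceil a/2\rceil)/2$. The $L^r$ norm of $Z_d[g]$ is thus $O(\gamma^{d/2})$ for $a=0$, and $O(f^{a/2}n^{-1/2}\gamma^{(d-1)/2})$ for $a=1,2$. Since $r$ is arbitrary, Markov's inequality and a union bound give \eqref{eq:entries}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:opnorm}]
Expand the expected trace of the $r$-th power in the same way, with $r\ge4$ even. Query $q$ now has marked neurons $i_q\ne i_{q+1}$, with indices modulo $r$. All neurons are summed over, and \eqref{eq:type} holds with $a=2$. We bound its factors separately.

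Consider the bipartite graph of neuron--pattern incidences, which has $I_x\le dr$ edges. Suppose that a component is a tree. The pairs that any one query chooses in this component form a forest, because their patterns are distinct. Its leaves must be marked neurons of that query. So a query that meets the component has both its marked neurons there, and its two neighbours meet the component too. The component thus contains all marked neurons, and at most one component is a tree. Hence $V+P\le dr+1$, and
\[
n^{P-dr}k^V\le n\,(k/n)^V\le m^3 .
\]

The exponent of $f$ is $X+(Y+Y')/2$, where $X=I_x-2P$, $Y=I_y-2V$ and $Y'=I_y-2r$ are non-negative. Call a query plain if it has just two neurons, each lying in just two queries. At most $Y'+3Y$ queries are not plain. The pair of a plain query $q$ occurs in no other query, so $i_q$ belongs to a pattern that meets at least three neurons. Such patterns meet at most $3X$ neurons in all, and the $i_q$ of different plain queries are distinct. Therefore $r\le3X+3Y+Y'$, and the exponent of $f$ is at least $r/6$.

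The expected trace is $O(m^3f^{r/6})$. Take $r$ large and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Add a coordinate $\xi_0=1$. The desired moment matrix $\Gamma$ has
\[
\Gamma_{00}=1,\qquad \Gamma_{i0}=e_i,\qquad \Gamma_{ij}=A_{ij},\qquad \Gamma_{ii}=1+(1-2f)e_i/\sigma .
\]
The diagonal is dictated by the identity $\xi_i^2=1+(1-2f)\xi_i/\sigma$. Put $r=2m^{-c}\sqrt{m/M}$, with $c$ from the definition of small. Then $r\le m^{-c/2}\sqrt f$. The eigenvalues of $\Gamma$ lie in $[1/2,2]$, and the part of each row to the left of the diagonal has norm at most $r$.

Factorise $\Gamma=(\mathrm{Id}+T)\,\mathrm{diag}(v)\,(\mathrm{Id}+T)^{\mathsf T}$ with $T$ strictly lower triangular. Then $v_j\in[1/2,2]$ and
\[
\sum_{j<i}T_{ij}^2v_j=\Gamma_{i,<i}\Gamma_{<i,<i}^{-1}\Gamma_{<i,i}\le2r^2,\qquad T_{ij}v_j=\Gamma_{ij}-\sum_{l<j}T_{il}T_{jl}v_l .
\]
Hence $T_{i0}=e_i$, and $|T_{ij}|\le2|A_{ij}|+4r^2\le Cr\sqrt f$ for $j\ge1$.

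Generate the bits in order, starting from $\zeta_0=1$. Let $a_i$ be $\sum_{j<i}T_{ij}\zeta_j$ clipped at $\pm r\ln^2m$. Let bit $i$ equal one with probability $f+\sigma a_i$, and put $\zeta_i=\xi_i-a_i$. This defines $\nu'$.

The $\zeta_i$ are martingale differences, bounded by $2f^{-1/2}$, with conditional variance at most $2$. By Bernstein's inequality for martingales \citep{Freedman1975}, clipping has negligible probability. Up to negligible errors we therefore have $\xi=(\mathrm{Id}+T)\zeta$ in mean square, $\E\xi_i=e_i$, and
\[
\E\zeta_i^2=\Gamma_{ii}-\sum_{j<i}T_{ij}^2\,\E\zeta_j^2 .
\]
By induction $\E\zeta_i^2=v_i$. The errors do not accumulate, since $\sum_jT_{ij}^2\le1/2$. The moment matrix is thus $\Gamma$, up to negligible errors.

Finally, the density of $\nu'$ is $\prod_i(1+a_i\xi_i)$. Its second moment under $\Pp$ is at most $(1+r^2\ln^4m)^m=e^{o(t)}$.
\end{proof}

\end{document}
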